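\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigo}{\mathcal{O}}

\title{\bf On rate matching for dissipative Hamiltonian systems without backward error analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fran\c ca, Jordan and Vidal state that a presymplectic integrator of order $r$ for the Hamiltonian $e^{-\eta_1}T+e^{\eta_2}f$ reproduces the values of $f$ along the exact trajectory up to $\bigo(h^re^{-\eta_2})$, for exponentially long times. We prove this estimate using only Taylor's formula and Gr\"onwall's inequality. The proof covers all times and does not require a presymplectic method. We make two assumptions. The first is a time-uniform bound on derivatives, which replaces the analyticity used in the original argument. The second is that positions are updated by combining velocities, as in the Euler, leapfrog and Suzuki--Yoshida methods. Neither appears in the printed statement, and we show that the statement is false if either is omitted. The estimate also fails for the heavy ball equation, for which we prove a sharp replacement in the underdamped case.
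\end{abstract}

\tableofcontents

\section{Introduction}

Many accelerated optimization methods discretize a damped mechanical system whose rate of convergence is comparatively easy to find \cite{SBC,WWJ}. It is natural to look for integrators that inherit this rate, and symplectic methods were proposed for the purpose in \cite{BJW}. The main theorem of Fran\c ca, Jordan and Vidal \cite[Theorem 2.1]{FJV} asserts such a guarantee for \emph{presymplectic integrators}. These are obtained by making time a coordinate, applying a symplectic method, and discarding the momentum conjugate to time.

The argument of \cite{FJV} combines the exponentially accurate truncation of modified equations \cite{BG,Reich}, a shadow Hamiltonian, a symplectification, and the classical global error bound. The later treatments \cite{FBGJ,Barp} take the same route, and we know of no other. This raises a question:
\begin{center}
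\emph{Does rate matching follow directly from the damping condition,\\ without backward error analysis?}
\end{center}

We show that it does. A Lipschitz kinetic energy imposes a speed limit, and the damping condition makes this limit decay exponentially. Late errors in the momentum therefore barely move the position. In a norm that gives the momentum a decaying weight, both the local errors and their rates of amplification are summable, and the textbook convergence proof works for all times.

We do not prove the statement exactly as printed, because it is false if the implied constant is independent of time. Our long-time theorem has two further hypotheses. One is a form of the regularity that \cite{FJV} assumes during its proof. The other is an addition, satisfied by every method in \cite[Appendix C]{FJV}. We give a counterexample for the omission of each.

The tools are classical: the accumulation of local errors \cite[Section II.3]{HNW}, Landau's interpolation inequality \cite{Landau}, and the usual rescaling of the momentum in a second-order equation. Long-time error bounds based on the stability of the exact trajectory appear in \cite{Viswanath,SVV}. A speed limit motivates the relativistic methods of \cite{FSRV}, and \cite{Zhang} argues on other grounds that acceleration does not require structure preservation.

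Section~\ref{overview} states the theorem, Section~\ref{tools} recalls two elementary estimates, and Section~\ref{proof} gives the proof. The remaining sections are not needed for that proof. Section~\ref{counter} contains the counterexamples, Section~\ref{constant} treats constant damping, and Section~\ref{discussion} concludes.

\section{Overview of the main result}\label{overview}

As in \cite{FJV}, integrators are maps of $\R^{2n}$, so we work in coordinates $x=(q,p)$ with the Euclidean norm $|\cdot|$. Let $f$ have a minimum at $q^\star$ and consider the $C^2$ Hamiltonian
\begin{equation}\label{ham}
H=e^{-\eta_1(t)}T(t,q,p)+e^{\eta_2(t)}f(q),\qquad |\nabla_xT|\le L_T,
\end{equation}
where $\eta_1,\eta_2$ are nonnegative and nondecreasing. Write $X=(\nabla_pH,-\nabla_qH)$ for its vector field, $x(t)$ for a trajectory, and $\varphi_{t,h}$ for the exact flow from time $t$ to time $t+h$.

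A numerical method is a family of maps $\phi_{t,h}$ with $0\le h\le h_*\le1$. Its iterates are $x_{\ell+1}=\phi_{t_\ell,h}(x_\ell)$, where $t_\ell=\ell h$ and $x_0=x(0)$. The letter $C$ denotes constants independent of $t$, $h$, $\ell$ and $x$. The hypotheses of \cite[Theorem 2.1]{FJV} are that the method is presymplectic and that, for an integer $r\ge1$ and some $L>0$,
\begin{align}
|\phi_{t,h}(x)-\varphi_{t,h}(x)|&\le Ch^{r+1},\label{order}\\
|\phi_{t,h}(x)-\phi_{t,h}(y)|&\le(1+hL)|x-y|,\label{lip}\\
e^{Lt-\eta_1(t)}&\le C.\label{damp}
\end{align}
The last condition is written there with ``$<\infty$'' and used as a uniform bound. The conclusion is
\begin{equation}\label{rate}
f(q_\ell)-f(q^\star)=f(q(t_\ell))-f(q^\star)+\bigo\big(h^re^{-\eta_2(t_\ell)}\big)
\end{equation}
for $t_\ell=\bigo(h^re^re^{h_0/h})$, with $h_0>0$. In \cite[Section 5.1]{FJV}, condition \eqref{damp} is met either by stopping at a fixed time or by letting $\eta_1$ grow fast enough. In the second case we need the following.

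\begin{itemize}
\item[(A)] \emph{Uniform regularity.} The trajectory and the iterates lie in a fixed convex set $K$, possibly all of $\R^{2n}$. For some $\rho>0$, the field $X$ and its derivatives in $(t,x)$ up to order $r+1$ are continuous and bounded on $[0,\infty)\times K_\rho$, where $K_\rho$ is the $\rho$-neighborhood of $K$. The derivatives $\partial_h^j\phi_{t,h}(x)$, $1\le j\le r+2$, are continuous and bounded for $t\ge0$, $x\in K$ and $0\le h\le h_*$.

\item[(B)] \emph{Positions are updated by velocities.} The position component of $\phi_{t,h}(x)$ is
\[
q+h\sum_{i=1}^m\beta_i\nabla_pH(t+\tau_ih,Y_i),
\]
with fixed real coefficients $\beta_i,\tau_i$ and arbitrary stage points $Y_i=Y_i(t,h,x)$.\footnote{If a stage falls slightly before time zero, \eqref{ham} and \eqref{damp} are understood to hold there too.}
\end{itemize}

Condition (A) replaces the assumptions of \cite[Theorems 3.1 and 4.3]{FJV} that $H$ is Lipschitz, $X$ is analytic and bounded, and the method is analytic. These are applied there at every iterate with the same constants. Uniform bounds on a complex neighborhood, which is what backward error analysis uses, give the derivative bounds in (A) by Cauchy's estimates. Condition (B) holds for all partitioned Runge--Kutta methods and their compositions, hence for the Euler, leapfrog and Suzuki--Yoshida schemes of \cite[Appendix C]{FJV}.

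\begin{theorem}\label{main}
Consider the system \eqref{ham} and a method, presymplectic or not, that satisfies \eqref{order}.
\begin{enumerate}
\item[(i)] If \eqref{lip} holds, then \eqref{rate} holds on every fixed interval $t_\ell\le\bar t$, with a constant depending on $\bar t$.
\item[(ii)] If \eqref{damp}, \textup{(A)} and \textup{(B)} hold, then for all sufficiently small $h$ the estimate \eqref{rate} holds for every $\ell\ge0$, with a constant independent of $h$ and $\ell$.
\end{enumerate}
\end{theorem}

Part (ii) includes the exponentially long times of \cite{FJV}, for any value of $h_0$.

\section{Two elementary estimates}\label{tools}

Under \eqref{order} and \eqref{lip}, the error $\varepsilon_\ell=|x_\ell-x(t_\ell)|$ obeys $\varepsilon_{\ell+1}\le(1+hL)\varepsilon_\ell+Ch^{r+1}$. Summing the geometric series gives the classical bound
\begin{equation}\label{global}
|x_\ell-x(t_\ell)|\le Ch^r(e^{Lt_\ell}-1).
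\end{equation}
We also need a form of Landau's inequality \cite{Landau}.

\begin{lemma}\label{landau}
Let $g_t:[0,\sigma]\to\R^n$, $t\ge0$, be $C^{k+1}$ functions with $|g_t|\le Me^{-Lt}$ and $|g_t^{(j)}|\le M$ for $2\le j\le k+1$. Then $|g_t^{(k)}|\le Ce^{-Lt/2^k}$, where $C$ depends only on $M$, $\sigma$ and $k$.
\end{lemma}

\begin{proof}
Put $\delta=\frac\sigma2e^{-Lt/2}$. For each $s\in[0,\sigma]$, one of the points $s\pm\delta$ lies in $[0,\sigma]$. Taylor's formula gives $|g_t'(s)|\le2Me^{-Lt}/\delta+M\delta/2=Ce^{-Lt/2}$. Now repeat with $g_t'$ and $L/2$.
\end{proof}

\section{Preserving rates of dissipative systems}\label{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(i) By \eqref{global}, for $t_\ell\le\bar t$ the iterates are within $\bigo(h^r)$ of the trajectory. They therefore stay in a fixed ball, on which $f$ is Lipschitz. Since $e^{\eta_2(t_\ell)}\le e^{\eta_2(\bar t)}$, we obtain \eqref{rate}.

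(ii) From \eqref{ham} and \eqref{damp} we have, at every point, the speed limit
\begin{equation}\label{speed}
|\nabla_pH|\le Ce^{-Lt}.
\end{equation}
Define decreasing weights and norms by
\[
w_\ell=e^{-Lt_\ell/2^{r+1}},\qquad \|(q,p)\|_\ell=|q|+w_\ell|p|.
\]
Since $X$ is bounded, we may decrease $h_*$ so that exact solutions starting in $K$ stay in the convex set $K_{\rho/2}$ during one step.

\emph{Propagation of errors.} Apply Lemma~\ref{landau} with $k=1$ to $\nabla_pH$ along segments of length $\rho/2$. On $K_{\rho/2}$ and for $t\ge t_\ell$, it bounds the Hessian blocks $H_{pp}$ and $H_{pq}=H_{qp}^{\mathsf T}$ by $Ce^{-Lt/2}\le Cw_\ell^2$. The block $H_{qq}$ is bounded by (A). Writing $x-y=(u,v)$, we get
\[
\|X(t,x)-X(t,y)\|_\ell\le Cw_\ell^2(|u|+|v|)+Cw_\ell(|u|+w_\ell^2|v|)\le2Cw_\ell\|x-y\|_\ell .
\]
By Gr\"onwall's inequality,
\begin{equation}\label{stable}
\|\varphi_{t_\ell,h}(x)-\varphi_{t_\ell,h}(y)\|_\ell\le e^{Chw_\ell}\|x-y\|_\ell\qquad(x,y\in K).
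\end{equation}

\emph{Local error.} For $x\in K$, let $g_t(h)$ be the position component of $\phi_{t,h}(x)-\varphi_{t,h}(x)$. By \eqref{speed} and (B), $|g_t|\le Ce^{-Lt}$ on $[0,h_*]$. Its derivatives up to order $r+2$ are bounded by (A), since $\partial_h^j\varphi_{t,h}$ is a polynomial in $X$ and its derivatives of order less than $j$. Lemma~\ref{landau} gives $|g_{t_\ell}^{(r+1)}|\le Cw_\ell$. By \eqref{order}, $g_{t_\ell}$ and its first $r$ derivatives vanish at $h=0$, so $|g_{t_\ell}(h)|\le Ch^{r+1}w_\ell$. The momentum component is $\bigo(h^{r+1})$, and the norm multiplies it by $w_\ell$. Thus
\begin{equation}\label{local}
\|\phi_{t_\ell,h}(x)-\varphi_{t_\ell,h}(x)\|_\ell\le Ch^{r+1}w_\ell\qquad(x\in K).
\end{equation}

\emph{Summation.} Let $E_\ell=\|x_\ell-x(t_\ell)\|_\ell$. As the norms decrease with $\ell$, \eqref{stable} and \eqref{local} give $E_{\ell+1}\le e^{Chw_\ell}E_\ell+Ch^{r+1}w_\ell$, and hence
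\[
E_{\ell+1}+h^r\le e^{Chw_\ell}(E_\ell+h^r).
\]
Now $E_0=0$ and $\sum_\ell hw_\ell\le1+2^{r+1}/L$. Therefore
\begin{equation}\label{position}
|q_\ell-q(t_\ell)|\le E_\ell\le Ch^r\qquad\text{for all }\ell.
\end{equation}
Finally, $e^{\eta_2}\nabla f=\nabla_qH-e^{-\eta_1}\nabla_qT$ is bounded on the convex set $K$, uniformly in time. So $e^{\eta_2(t_\ell)}|f(q_\ell)-f(q(t_\ell))|\le Ch^r$, which is \eqref{rate}.
\end{proof}

The proof gives somewhat more than was stated.
\begin{itemize}
\item Part (ii) does not use \eqref{lip}. The constant $L$ in \eqref{damp} can be any positive number, so the damping need not dominate the Lipschitz constant of the method.
\item The Hamiltonian is matched as well. Indeed, $|x_\ell-x(t_\ell)|\le Ch^r/w_\ell$ by \eqref{position}, while $e^{-\eta_1(t_\ell)}\le Cw_\ell$. Hence $H(t_\ell,x_\ell)=H(t_\ell,x(t_\ell))+\bigo(h^r)$ for all $\ell$. This is the conclusion of \cite[Theorem 4.3]{FJV} for the present systems and methods.
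\end{itemize}

\section{The role of the assumptions}\label{counter}

\subsection{Two counterexamples}

\begin{theorem}\label{false}
There are real analytic systems \eqref{ham} and presymplectic integrators that satisfy \eqref{order}--\eqref{damp} uniformly, with $r=1$, and for which \eqref{rate} fails on $t_\ell\le1/h$. This can happen when \textup{(B)} holds, and it can happen when \textup{(A)} holds.
\end{theorem}

\begin{proof}
Take $n=1$, $x_0=(0,0)$, $h\le1/3$, and
\[
f(q)=-\sin q,\qquad a(t)\equiv e^{-\eta_1(t)}=e^{-5t-1},\qquad b(t)\equiv e^{\eta_2(t)}=3-e^{-t}.
\]
For $T=T(t,p)$, the presymplectic Euler method \cite[(C.4)]{FJV} reads
\begin{equation}\label{euler}
q_{\ell+1}=q_\ell+hV(t_{\ell+1},p_\ell),\qquad p_{\ell+1}=p_\ell+hb(t_{\ell+1})\cos q_{\ell+1},
\end{equation}
where $V=a\,\partial_pT$. In both examples, $|\partial_pT|\le1$, $|\partial_pV|\le1$, and $\partial_tV$ is bounded. Then $X$ is bounded and Lipschitz in $(t,q,p)$, which gives \eqref{order} with $r=1$. The step is a composition of two shears, with Lipschitz constant at most $(1+h)(1+3h)\le1+5h$. So \eqref{lip} and \eqref{damp} hold with $L=5$. The total displacement caused by $V$, exact or numerical, is at most $\int_0^\infty a<0.1$.

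\emph{An example with \textup{(B)}.} Put $P(t)=\int_0^tb$, $u=p-P(t)$ and $T=\sqrt{u^2+a^2}$. Then $V=au/T$. As a function of $(u,a)$ it has partial derivatives $(a/T)^3$ and $(u/T)^3$, so the required bounds hold. The exact solution is $q(t)=0$, $p(t)=P(t)$. Since $b$ is increasing and $b\ge2$,
\[
p_\ell\le h\sum_{j=1}^\ell b(t_j)\le P(t_{\ell+1})-P(h)\le P(t_{\ell+1})-2h .
\]
Thus \eqref{euler} always evaluates $V$ at some $u\le-2h$. While $a\ge2h$, this gives $V=-(u^{-2}+a^{-2})^{-1/2}\le-h$. Consequently $-0.1\le q_\ell\le-ht_\ell$, and
\[
f(q_\ell)-f(q(t_\ell))\ge\tfrac12ht_\ell,
\]
as long as $a(t_\ell)\ge2h$. The last such time is asymptotic to $\frac15\log(1/h)$, so the error is not $\bigo(h)$.

\emph{An example with \textup{(A)}.} Take $T=1-\cos p$, and follow each step of \eqref{euler} by the translation $q\mapsto q+h^2$. A translation of the extended phase space is symplectic, so the new method is presymplectic in the sense of \cite[Definitions 3.5 and 4.2]{FJV}. Its order and Lipschitz constant are unchanged, and (A) holds with $K=\R^2$. We have $|q(t)|\le0.1$ and $|q_\ell-\ell h^2|\le0.1$. For $\ell=\lfloor h^{-2}\rfloor$ it follows that $0.78\le q_\ell\le1.1$, and therefore $|f(q_\ell)-f(q(t_\ell))|>1/2$.
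\end{proof}

\subsection{The momentum conjugate to time}

In the second example $H$ is analytic and globally Lipschitz, and its error at the last step is at least $1-2a(t_\ell)$. So \cite[Theorem 4.3]{FJV} also fails as stated. Its proof uses the near conservation of $p_0+H$, where $p_0$ is conjugate to time. When available, this yields
\[
H(t_\ell,x_\ell)-H(t_\ell,x(t_\ell))=p_0(t_\ell)-p_{0,\ell}+\bigo(h^r),
\]
and the two values of $p_0$ are then canceled. But one accumulates $-\partial_tH$ along the exact trajectory and the other along the numerical one. Bounding their difference is equivalent to the claim being proved. The two quantities are kept distinct in the experiments of \cite[Section 5]{MO}, and the energy estimates of \cite{Colombo} retain the numerical one.

\section{Constant damping}\label{constant}

Theorem~\ref{main}(ii) does not cover the heavy ball equation $\ddot q+\gamma\dot q=-\nabla f(q)$, for which $T=\frac12|p|^2$ and $\eta_1=\eta_2=\gamma t$. The printed hypotheses already exclude this growth of $\eta_2$.

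\begin{proposition}\label{bounded}
If \eqref{ham}, \eqref{order} and \eqref{lip} hold for all $t\ge0$ and $f$ is not constant, then $\eta_2$ is bounded.
\end{proposition}

\begin{proof}
Letting $h\to0$ in \eqref{lip} gives $\langle X(t,x)-X(t,y),x-y\rangle\le L|x-y|^2$. Fix $y=(q^\star,0)$ and $x=(q,-\nabla f(q))$ with $\nabla f(q)\ne0$. The left side is then at least $e^{\eta_2(t)}|\nabla f(q)|^2-2L_T|x-y|$.
\end{proof}

Since the heavy ball equation is an intended application of \cite{FJV}, we examine it separately.

\subsection{The damped oscillator}

Take $f=q^2/2$, $0<\gamma<2$ and $x_0=(0,1)$. Then $e^{\gamma t/2}q(t)=\omega^{-1}\sin\omega t$, where $\omega^2=1-\gamma^2/4$. Eliminating the momentum from the presymplectic leapfrog \cite[(6.15)]{FJV}, we find that $y_\ell=e^{\gamma t_\ell/2}q_\ell$ obeys
\[
y_{\ell+1}+y_{\ell-1}=(2-h^2)\cosh(\gamma h/2)\,y_\ell,\qquad y_0=0,\quad y_1=h\cosh(\gamma h/2).
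\]
Hence $y_\ell=(\omega^{-1}+\bigo(h^2))\sin\omega_ht_\ell$, where $\cos\omega_hh=(1-h^2/2)\cosh(\gamma h/2)$. Expanding gives $\omega_h^2=\omega^2+(1+\gamma^2)h^2/12+\bigo(h^4)$, and
\begin{equation}\label{phase}
e^{\gamma t_\ell}\big(f(q_\ell)-f(q(t_\ell))\big)=\frac{\sin((\omega_h-\omega)t_\ell)\,\sin((\omega_h+\omega)t_\ell)}{2\omega^2}+\bigo(h^2).
\end{equation}
The amplitude grows like $h^2t_\ell$ and is of order one at times of order $h^{-2}$. So \eqref{rate} fails here too, whichever variables are used to express the hypotheses.

\subsection{A corrected estimate}

At an underdamped minimum, the loss seen in \eqref{phase} is the worst that can occur. Here symplecticity is used. Exact preservation of the damping rate for linear problems appears in \cite{BFM}, and the passage from linear to nonlinear decay below follows \cite[Proposition 3]{MJ}.

\begin{theorem}\label{heavy}
Let $f$ be smooth and $\gamma>0$. Suppose a heavy ball trajectory satisfies $(q(t),\dot q(t))\to(q^\star,0)$, where $\nabla^2f(q^\star)\succ\frac{\gamma^2}4I$. Consider a method, of order $r$ at each point, that is a fixed composition of shears
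\[
q\mapsto q+\beta_ihe^{-\gamma(t+\tau_ih)}p\qquad\text{or}\qquad p\mapsto p-\beta_ihe^{\gamma(t+\tau_ih)}\nabla f(q),
\]
such as the methods of \cite[Appendix C]{FJV}. Then, for small $h$ and all $\ell\ge0$,
\[
|f(q_\ell)-f(q(t_\ell))|\le C\min\{1,\,h^r(1+t_\ell)\}\,e^{-\gamma t_\ell}.
\]
\end{theorem}

\begin{proof}
Set $q^\star=0$ and $z=(q,e^{-\gamma t}p)$. In these variables the numerical and exact steps are smooth maps $\Psi_h$ and $\psi_h$ that are independent of $t$ and fix the origin. By Taylor's formula in $h$, $\Psi_h-\psi_h=h^{r+1}R(h,z)$ with $R$ smooth and $R(h,0)=0$.

The matrix $D\Psi_h(0)$ is a product of symplectic shears and $\operatorname{diag}(I,e^{-\gamma h}I)$. Thus $N_h=e^{\gamma h/2}D\Psi_h(0)$ is symplectic, and
\[
N_h=e^{hJS}+\bigo(h^{r+1}),\qquad J=\begin{pmatrix}0&I\\-I&0\end{pmatrix},\qquad S=\begin{pmatrix}\nabla^2f(0)&\frac\gamma2I\\ \frac\gamma2I&I\end{pmatrix}\succ0.
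\]
Taking the logarithm near the identity in the symplectic group, we get $N_h=e^{hJS_h}$ with $S_h=S+\bigo(h^r)$ symmetric. So $N_h$ preserves the norm $|z|_h=(z\cdot S_hz)^{1/2}$, which is equivalent to $|z|$ uniformly for small $h$. Since $D^2\Psi_h=\bigo(h)$ near the origin, there
\begin{equation}\label{contract}
|\Psi_h(z)-\Psi_h(z')|_h\le e^{-\gamma h/2}\big(1+Ch(|z|_h+|z'|_h)\big)|z-z'|_h .
\end{equation}

Fix a large time $t_*$. On $[0,t_*+1]$ the error is $\bigo(h^r)$, by \eqref{global} applied in a compact neighborhood of the trajectory. So the first iterate after $t_*$ is as close to the origin as we wish. From then on, \eqref{contract} with $z'=0$ gives $|z_{\ell+1}|_h\le e^{-\gamma h/4}|z_\ell|_h$ by induction. Hence $\sum h|z_\ell|_h\le C$, and a second use of \eqref{contract} gives $|z_\ell|\le Ce^{-\gamma t_\ell/2}$. Letting $h\to0$ at fixed time gives the same bound for $z(t)$.

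It follows that $d_\ell=e^{\gamma t_\ell/2}|z_\ell-z(t_\ell)|_h$ is bounded. Moreover, \eqref{contract} and $|R(h,z)|\le C|z|$ give
\[
d_{\ell+1}\le(1+Che^{-\gamma t_\ell/2})d_\ell+Ch^{r+1}\qquad(t_\ell\ge t_*).
\]
The product of these factors is bounded, so $d_\ell\le Ch^r(1+t_\ell)$. We conclude with the bound $|f(q)-f(q')|\le C(|q|+|q'|)|q-q'|$, valid on bounded sets.
\end{proof}

\section{Discussion}\label{discussion}

Under the damping condition of \cite{FJV}, together with (A) and (B), rate matching follows from the classical error recursion in a weighted norm. It needs no modified equation or symplectic structure, and it holds without a time restriction. By Theorem~\ref{false}, neither (A) nor (B) can simply be removed.

The scope of the original hypotheses is narrow, since on an unbounded interval they force $\eta_2$ to be bounded. For the underdamped heavy ball equation, Theorem~\ref{heavy} shows that presymplectic splitting methods do keep the exact rate $e^{-\gamma t}$, although a phase error costs a factor $1+t$ in \eqref{rate}. We have not treated the long-time behavior of decaying damping, which violates \eqref{damp}, or the scheme of \cite[Section 6.2]{FJV}, which acts on a doubled phase space.

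\end{document}
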